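# Correlation structure of stochastic neural networks with strong excitatory weights: an arcsine law, and a transition in fractal networks with large modules

Claude

*Autonomous unpublished manuscript*

## Abstract

We calculate the correlation structure of large networks of noisy rate neurons whose weights are strong enough to destabilize the symmetric state from which they start. The weights are excitatory, have the same sum on every neuron, and are individually smaller than every power of $1/\ln N$, where $N$ is the number of neurons. The connectivity matrix may be directed and random, with independent rows.

We assume that the heat kernel of the mean connectivity matrix varies slowly along the connections, and that there are no dominant hubs. We prove that the correlation of two neurons that have just left the symmetric state is proportional to the arcsine of the normalized overlap of their rows in this kernel.

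We then solve Sporns' fractal network, with independent connections and modules that grow with $N$. Its connection density is divided by $E$ at each level. For $E<2$ all the neurons choose the same state, and for $E>2$ distant neurons are uncorrelated. At $E=2$ the correlations follow an explicit fractal law whose exponent depends on the gain. These structures last longer than any power of $N$. In this regime, $E=2$ is the unique maximizer of the limiting neural complexity of a large fixed sample of binarized neurons.

## 1 Introduction

The synapses of a brain define its *structural connectivity*, and the correlations between its neurons define its *functional connectivity*. Deriving the second from the first is a basic problem of theoretical neuroscience. It is of special interest for nested architectures, where modules are grouped into larger and more sparsely connected modules. Sporns [1] described them by a fractal matrix whose density is divided by a factor $E$ at each level. He found numerically that neural complexity [2], which measures the coexistence of segregation and integration, is largest near $E=2$.

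Fasoli and Faugeras [3] calculated the correlations of rate neurons for generic and random topologies, including that of Sporns. They used a second order expansion in the weights and the noise, and left the case of strong weights open. Other formulae rely on linear dynamics [4], or postulate that activity spreads through a matrix exponential of the graph [5, 6]. The rigorous mean-field results [7, 8, 9] describe regimes where the neurons are nearly independent.

With strong excitatory weights the symmetric state is unstable, and microscopic noise grows into correlations of order one. For Euclidean media, physicists have long described such an escape as linear growth followed by saturation, which leads to the sign of a Gaussian field and to an arcsine formula [10, 11]. We take this two-stage scheme from them. The closest rigorous results concern translation-invariant models: Glauber dynamics with Kac potentials [12] and the Allen–Cahn equation [13]. Our use of concentration together with the positivity of a linearized flow is related to [14]. On hierarchical networks, metastable states were studied in [15], and fluctuations were treated by field theory in [16].

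In this article we treat directed random graphs, with no translation invariance or reversibility. The main difficulty is that the signal selecting the final pattern can be as small as $N^{-1/2}$. This may be far below the fluctuations of the input of a neuron, and the linearized equations are themselves random.

Section 2 overcomes this difficulty for all normalized excitatory matrices with independent rows and small entries. Section 3 derives the arcsine law under a smoothness condition and in the absence of hubs. Sections 4–6 solve the fractal network with independent connections and growing modules. To our knowledge, neither the law on general graphs nor the transition at $E=2$ was known.

## 2 Description of the model

We consider the Wilson–Cowan equations

$$dV_i(t)=\Big[-V_i(t)+g\sum_{j=0}^{N-1}P_{ij}S(V_j(t))\Big]dt+\sigma_1\,dB_i(t),\tag{2.1}$$

where:

- $S=\tanh$ is the activation function;
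- $g>0$ is the total synaptic weight received by a neuron;
- $P$ is the normalized connectivity matrix, possibly random, with mean $\bar P=\mathbb EP$;
- the $B_i$ are independent Brownian motions;
- the $V_i(0)$ are independent with law $\mathcal N(0,\sigma_2^2)$.

The matrix, the noise and the initial conditions are mutually independent. The parameters $g,\sigma_1,\sigma_2$ stay fixed as $N\to\infty$, and $\sigma_1,\sigma_2\ge0$ are not both zero.

In the notation of [3], this is the case of weights $\sigma_4T_{ij}/M_i$, initial mean $V_T$, balanced input $V_T/\tau-\sigma_4T_{MAX}/2$, and $C_1=C_2=0$. Rescaling the potentials and time gives (2.1), with $g=\tau\lambda T_{MAX}\sigma_4/4$.

Put $\ell=\ln N$. Let $\mathcal Q$ be the set of probability row vectors with entries at most $1/M$, where $M=M(N)$. Let $Z_\infty\sim\mathcal N(0,\sigma_1^2/2)$ and $\Phi(y)=\mathbb E\,S(Z_\infty+y)$. We always assume:

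**(A1)** The rows of $P$ are independent and belong to $\mathcal Q$, and $\ln M/\ln\ell\to\infty$.

**(A2)** The gain $G=g\Phi'(0)$ is larger than one. We write $\beta=G-1$.

Deterministic matrices are allowed in (A1).

Constants $C,c>0$ do not depend on $N$, which is taken large. "With high probability" (w.h.p.) means with probability tending to one. A quantity is *negligible* if it is smaller than every fixed power of $1/\ell$.

We write $F_i$ for row $i$ of a matrix, $\|\cdot\|$ for the Euclidean norm, and $\|F\|_*=\max_i\|F_i\|$. Left multiplication by a nonnegative matrix with row sums at most $a$ multiplies $\|\cdot\|_*$ by at most $a$. Every $\nu\in\mathcal Q$ satisfies $\|\nu\|\le M^{-1/2}$.

### 2.1 The system of equations

Let $Z_i$ solve $dZ_i=-Z_i\,dt+\sigma_1dB_i$ with $Z_i(0)=V_i(0)$. Then $Y=V-Z$ satisfies

$$\dot Y=-Y+gP\,S(Z+Y),\qquad Y(0)=0,\tag{2.2}$$

so $|Y_i|\le g$ and $|\dot Y_i|\le2g$. Define

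$$G(t)=g\,\mathbb ES'(Z_i(t)),\qquad \Gamma(s)=\int_s^\infty(G(r)-G)\,dr .$$

The formula for the variance of $Z_i(t)$ gives $|G(t)-G|\le Ce^{-2t}$.

The function $\Phi'$ is even, log-concave and analytic, hence strictly decreasing on $(0,\infty)$. Therefore $g\Phi(y)-y$ has a unique positive zero $m$, is positive on $(0,m)$, and is negative beyond. Define an odd increasing bijection $\psi:\mathbb R\to(-m,m)$ by

$$\psi^{-1}(y)=y\exp\int_0^y\Big(\frac{\beta}{g\Phi(z)-z}-\frac1z\Big)dz .$$

It is Lipschitz, and $\psi(x)=x+O(x^2)$. For every $x$, the function $t\mapsto\psi(e^{\beta t}x)$ solves $\dot y=-y+g\Phi(y)$.

### 2.2 The escape time

The amplified heat kernel $K(t)=e^{t(G\bar P-\mathrm{Id})}$ satisfies

$$N^{-1/2}e^{\beta t}\le\|K(t)\|_*\le e^{-t}+M^{-1/2}e^{\beta t}.$$

Let $t_0$ be the first time at which $\|K(t)\|_*=e^{-t}+\ell^{-12}$. Then $c\ln M\le t_0\le\ell/(2\beta)$, so $e^{-t_0}$ is negligible. Put

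$$k=\ell^{12}K(t_0),\qquad t_*=t_0+\frac{12\ln\ell}{\beta}.\tag{2.3}$$

Thus $\|k\|_*\to1$. We call $t_*$ the *escape time*. In the proofs we also use

$$t_1=t_0+\frac{3\ln\ell}{\beta},\qquad b=\ell^{-9},\qquad\delta=b\ell^2 .$$

For $\nu\in\mathcal Q$, $0\le\tau\le t_1$ and $0\le R\le G\tau+C$, we have

$$\big\|e^{-\tau}\nu e^{R\bar P}\big\|\le C'\ell^{-12}e^{\beta(\tau-t_0)_+}\le C'b.\tag{2.4}$$

Indeed, this vector is entrywise at most $e^C\nu'K(\tau)$ for some $\nu'\in\mathcal Q$. For $\tau\le t_0$,

$$\|\nu'K(\tau)\|\le\min\big(M^{-1/2}e^{\beta\tau},\,e^{-\tau}+\ell^{-12}\big)\le M^{-1/(2G)}+\ell^{-12}.$$

For $\tau>t_0$, use $K(\tau)=K(\tau-t_0)K(t_0)$.

### 2.3 Solutions of the equations before the escape

Let $D(r)=\mathrm{diag}(S'(Z_j(r)))$. For $\gamma=ge^{2\delta}$ or $\gamma=ge^{-2\delta}$, define

$$W(t,s)=e^{-(t-s)}\sum_{n\ge0}\gamma^n\int_{t>r_1>\dots>r_n>s}D(r_1)P\cdots D(r_n)P\;dr_1\cdots dr_n,$$

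$$\bar W(t,s)=e^{-(t-s)}\exp\Big(\bar P\int_s^tG(r)\,dr\Big).$$

Put $F=PW$ and $\bar F=P\bar W$. Equivalently, $F=UP$, where $U$ is the propagator of $-\mathrm{Id}+\gamma PD$. By (2.4), $\|\bar F\|_*\le C_0b$ up to time $t_1$.

We use the inequalities of Hoeffding, McDiarmid, Chernoff and Efron–Stein, and the following result. Let $f$ be a bounded function of independent variables $\xi_j$. Let $f^{(j)}$ be obtained by resampling $\xi_j$, and let $\mathbb E'$ average over the new copies. For real $f$ and $p\ge2$, Theorem 2 of [17] implies

$$\|(f-\mathbb Ef)_+\|_{L^p}\le C\sqrt p\,\|\sqrt{\mathcal V}\|_{L^p},\qquad\mathcal V=\sum_j\mathbb E'\|f-f^{(j)}\|^2 .$$

For vector-valued $f$, apply this to $\|f-\mathbb Ef\|$ and bound the mean of that variable by Efron–Stein. This gives

$$\big\|\,\|f-\mathbb Ef\|\,\big\|_{L^p}\le C\sqrt p\,\|\sqrt{\mathcal V}\|_{L^p}.\tag{2.5}$$

**Lemma 2.1.** *Under (A1) and (A2), for $0\le s\le t\le t_1$,*

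$$\big\|\,\|F(t,s)-\bar F(t,s)\|_*\big\|_{L^\ell}\le Cb^2\ell^4.\tag{2.6}$$

*Proof.* We use moments whose order is inversely proportional to the elapsed time, so that Hölder's inequality loses nothing when a time interval is split. Put $p_0=\ell t_1\le C\ell^2$ and

$$\mathcal M(\tau)=\sup\Big\{\big\|\,\|F(t,s)\|_*\big\|_{L^{p_0/(t-s)}}:\ 0\le s<t\le t_1,\ t-s\le\tau\Big\}.$$

All these orders are at least $\ell$. Hence taking a maximum of $N$ variables costs at most a factor $N^{1/\ell}=e$.

In Steps 1–4 we assume $\mathcal M(\tau)\le C_1b$. We fix $t-s\le\tau$ and prove (2.6) in $L^p$, where $p=p_0/\max(1,t-s)$. The constants may depend on $C_1$. The independent variables are $\xi_j=(Z_j,P_j)$.

*Step 1: removing a neuron.* Let $A(t,s)=\sup_{\nu\in\mathcal Q}\|\nu W(t,s)\|$. Splitting the series at $r_1$ gives

$$\|F(t,s)\|_*\le A(t,s)\le M^{-1/2}+\gamma\int_s^te^{-(t-r)}\|F(r,s)\|_*\,dr .$$

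Thus $\|A(t,s)\|_{L^{p_0/(t-s)}}\le Cb$, and the same holds on every subinterval. By Hölder's inequality,

$$\mathcal I:=\gamma\int_s^tA(t,r)A(r,s)\,dr\qquad\text{satisfies}\qquad\|\mathcal I\|_{L^p}\le C\ell b^2 .$$

Let $W^j$ be $W$ with $D_{jj}$ replaced by zero. It does not depend on $\xi_j$, and $0\le W^j\le W$ entrywise. Splitting each term at the first occurrence of $D_{jj}$ gives

$$\nu W(t,s)-\nu W^j(t,s)=\gamma\int_s^t(\nu W^j(t,r))_j\,D_{jj}(r)\,F_j(r,s)\,dr.\tag{2.7}$$

For all $\nu\in\mathcal Q$, this vector has norm at most $\mathcal I$.

*Step 2: fluctuations.* Fix a deterministic $\nu\in\mathcal Q$ and let $f(s)=\nu W(t,s)$. Applying (2.7) before and after resampling $\xi_j$, we get

$$\|f(s)-f^{(j)}(s)\|\le\gamma\int_s^tf_j(r)\big[A(r,s)+A^{(j)}(r,s)\big]dr .$$

By Minkowski's inequality,

$$\sqrt{\mathcal V}\le\gamma\int_s^tA(t,r)\Big[A(r,s)+\max_j\big(\mathbb E'A^{(j)}(r,s)^2\big)^{1/2}\Big]dr .$$

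The inequalities of Jensen and Hölder give $\|\sqrt{\mathcal V}\|_{L^p}\le C\ell b^2$. By (2.5), the $L^p$ norm of $\|f(s)-\mathbb Ef(s)\|$ is at most $C\ell^2b^2$.

*Step 3: the mean.* Let $\varphi=\mathbb Ef$. Splitting the series at $r_n$ gives

$$f(s)=e^{-(t-s)}\nu+\gamma\int_s^te^{-(r-s)}\sum_jf_j(r)D_{jj}(r)P_j\,dr .$$

The variable $f^\circ_j(r)=(\nu W^j(t,r))_j$ is independent of $\xi_j$. By (2.7),

$$0\le f_j(r)-f_j^\circ(r)\le\gamma\int_r^tf_j^\circ(r')A(r',r)\,dr' .$$

All the kernels are bounded by $N^C$, and $\mathbb P(A(r',r)>\delta)\le(C\ell^{-2})^\ell$. In expectations we may therefore replace $A$ by $\delta$ in this upper bound, with an error $N^{-\infty}$, meaning smaller than every power of $1/N$. The expectations then factorize, and

$$\gamma\sum_j\mathbb E[f_j(r)D_{jj}(r)P_j]=G(r)\varphi(r)\bar P+\mathbf e(r),$$

where, entrywise,

$$|\mathbf e(r)|\le C\delta\Big(\varphi(r)+\int_r^t\varphi(r')\,dr'\Big)\bar P+N^{-\infty}.$$

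Variation of constants gives

$$\varphi(s)=\nu\bar W(t,s)+\int_s^t\mathbf e(r)\bar W(r,s)\,dr .$$

Insert the bound on $\mathbf e$ and iterate. The $n$-th iterate is an integral, of total mass at most $(C\delta\ell^2)^n$, of vectors $e^{-\tau'}\nu\bar P^ne^{R\bar P}$. Here $\tau'\le t_1$ is the total length of some disjoint intervals, and $R$ is the integral of $G(\cdot)$ over them. Hence $R\le G\tau'+C$, uniformly in $n$, and (2.4) applies to each vector.

In the $\ell^1$ norm, the $n$-fold iteration has norm at most $N^C(C\delta\ell^2)^n$. So the remainder tends to zero and the errors $N^{-\infty}$ keep that form. We obtain

$$\|\varphi(s)-\nu\bar W(t,s)\|\le C\delta\ell^2b=Cb^2\ell^4 .$$

*Step 4: the first row.* Write

$$F_i-\bar F_i=P_i(W-W^i)+P_i(W^i-\bar W).$$

The first term has norm at most $\mathcal I$. In the second, $W^i$ is independent of $P_i$, so we may treat $P_i$ as a deterministic $\nu$. Then $\|\nu W^i-\nu\bar W\|\le\mathcal I+\|\nu W-\nu\bar W\|$. Steps 1–3 and a maximum over $i$ prove (2.6) in $L^p$.

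*Step 5: induction on the duration.* Deterministically, $\mathcal M(1)\le e^\gamma M^{-1/2}\le b$. Since $F(t,s)=U(t,r)F(r,s)$, we also have $\mathcal M(\tau+1)\le e^\gamma\mathcal M(\tau)$.

Suppose that $\mathcal M(\tau)\le(C_0+1)b$. Steps 1–4 then apply at $\tau+1$ with $C_1=e^\gamma(C_0+1)$, and give

$$\mathcal M(\tau+1)\le C_0b+Cb^2\ell^4\le(C_0+1)b .$$

The constants do not change from one step to the next, so the bound holds up to $t_1$. ∎

**Proposition 2.2.** *Assume (A1) and (A2), and let $L(t)=g\int_0^t\bar F(t,s)S(Z(s))\,ds$. Then w.h.p.*

$$\max_i|L_i(t_1)|\le\delta,\qquad\max_i|Y_i(t_1)-L_i(t_1)|\le\ell^{-11}.$$

*Proof.* Let $[y]$ be the projection of $y$ on $[-\delta,\delta]$, and put

$$\hat S(z,y)=S(z+[y])+S'(z)(y-[y]).$$

Since $|S''|\le2S'$ and $S$ is odd,

$$e^{-2\delta}S'(z)\le\partial_y\hat S\le e^{2\delta}S'(z),\qquad\hat S(z,y)-\hat S(-z,y)=2S(z)+O(\delta^2).$$

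Let $\hat Y$ solve (2.2) with $\hat S(Z,\hat Y)$ in place of $S(Z+Y)$.

Represent $Z_j=\epsilon_jZ_j^\circ$ with independent uniform signs $\epsilon_j$, and condition on $Z^\circ$ and $P$. The two kernels $F^\pm$ of Lemma 2.1 do not depend on the signs, because $S'$ is even. The variable $\hat Y_i(t)-L_i(t)$ is an odd function of the signs, so its conditional mean is zero.

Subtract the equations for $\hat Y$ before and after reversing $\epsilon_j$. The difference of the two values of $\hat Y_i(t)$ is

$$g\int_0^t\tilde F_{ij}(t,s)\big[2S(Z_j(s))+O(\delta^2)\big]ds,$$

for a kernel with $F^-\le\tilde F\le F^+$ entrywise. Hence $\hat Y_i(t)-L_i(t)$ changes by at most

$$c_j=C\int_0^t\big(|F^+_{ij}-\bar F_{ij}|+|F^-_{ij}-\bar F_{ij}|+\delta^2\bar F_{ij}\big)(t,s)\,ds .$$

By Lemma 2.1, $\|(c_j)_j\|\le b^2\ell^6$ except with probability $(C/\ell)^\ell$. On this event, McDiarmid's inequality gives $|\hat Y_i(t)-L_i(t)|\le b^2\ell^7=\ell^{-11}$, except with probability $2e^{-2\ell^2}$.

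Moreover, $L_i(t)$ is linear in the signs, with coefficient vector of norm at most $Cb\ell$. So $|L_i(t)|\le\delta/4$ except with probability $2e^{-c\ell^2}$.

Take a union bound over $i$ and over a time grid of mesh at most $\delta/(8g)$ containing $t_1$. W.h.p., $|\hat Y_i|\le\delta/2$ on the grid. The processes $Y$ and $\hat Y$ agree until some $|Y_i|$ reaches $\delta$. Since $|\dot Y_i|\le2g$, this does not happen before $t_1$. ∎

## 3 Correlation structure of the network

We now ask that connected neurons have, on average, similar rows in $k$.

**(A3)** There are numbers $\omega=\omega_N\ge1/\ell$ with $\omega\ln\ell\to0$ such that

$$\max_i\sum_jQ_{ij}\|k_j-k_i\|\le\omega$$

holds for $Q=\bar P$, and w.h.p. for $Q=P$.

For example, let $P$ be deterministic and symmetric, with return probability $p(r)=(e^{r(P-\mathrm{Id})})_{ii}$ independent of $i$. By log-convexity of $p$, at $r=2Gt_0$,

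$$\sum_jP_{ij}\|k_j-k_i\|^2=-2\|k_i\|^2\frac{p'(r)}{p(r)}\le\frac Cr\ln\frac{p(r/2)}{p(r)} .$$

So (A3) holds if $p(r/2)\le Cp(r)$ at this time and $\ln M/(\ln\ell)^2\to\infty$.

Define

$$\zeta_j=g\int_0^\infty e^{\Gamma(s)-\beta s}S(Z_j(s))\,ds,\qquad X_i=\sum_jk_{ij}\zeta_j.\tag{3.1}$$

The $\zeta_j$ are independent, identically distributed, bounded and symmetric. Their variance $\sigma_\zeta^2$ is positive, because Gaussian integration by parts gives $\mathrm{Cov}(\zeta_j,Z_j(1))>0$.

The next theorem says that each neuron follows a weighted vote of these early fluctuations.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $u\in\mathbb R$. There are a constant $C$ and events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ such that, for all $i$ and $x\ge1$,*

$$\mathbb P\Big(\Omega_N\cap\big\{|Y_i(t_*+u)-\psi(e^{\beta u}X_i)|>Cx\,\omega\ln\ell\big\}\Big)\le2e^{-x^2}.$$

*Proof. Step 1: averaging the late noise.* Put $t_-=t_1-20\ln\ell$ and

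$$y^\circ=g\int_0^{t_-}\bar F(t_1,s)S(Z(s))\,ds .$$

The coefficient vector of $L_i(t_1)-y_i^\circ$ in the signs has norm at most $M^{-1/2}\ell^C$, which is negligible. By Hoeffding's inequality and Proposition 2.2, w.h.p. $\max_i|Y_i(t_1)-y_i^\circ|\le2\ell^{-11}$ and $\max_i|y^\circ_i|\le1$. Let $y$ solve

$$\dot y=-y+gP\Phi(y),\qquad y(t_1)=y^\circ.\tag{3.2}$$

For $t\ge t_-$, let $\tilde Z_j$ solve the equation of $Z_j$, restarted at $t_-$ from an independent stationary value. Then $\tilde Z$ is independent of $(P,y)$. W.h.p., $|Z_j(t)-\tilde Z_j(t)|\le b^2$ for all $j$ and $t\ge t_1$.

W.h.p. we also have, for all $i$ and $t\in[t_1,t_*+u]$,

$$\Big|\sum_jP_{ij}\big[S(\tilde Z_j+y_j)-\Phi(y_j)\big]\Big|\le b^2,\qquad\sum_jP_{ij}S'(\tilde Z_j+y_j)\le\Phi'(0)+b^2 .$$

Indeed, given $(P,y)$, a deviation of $b^2/2$ at a fixed time has probability at most $2e^{-cMb^4}$. Take a union bound over a grid of mesh $1/N$. On its cells, all the $\tilde Z_j$ and $y_j$ oscillate by at most $N^{-1/3}$ w.h.p.

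Let $d(t)=\max_i|Y_i(t)-y_i(t)|$, and use $|S(z+h)-S(z)|\le S'(z)e^{2|h|}|h|$. As long as $d\le1/\ell$, its upper right derivative is at most

$$-d+(G+gb^2)e^{2(d+b^2)}(d+b^2)+gb^2\le(\beta+C/\ell)\,d+Cb^2 .$$

Since $e^{\beta(t_*-t_1)}=\ell^9$, Gronwall's lemma gives $d\le C\ell^{-2}$ up to time $t_*+u$.

*Step 2: identification of $y^\circ$.* Put $r(s)=\int_s^{t_1}G(r')\,dr'-Gt_0$. When $r(s)\ge0$, both $s$ and $r(s)$ are at most $C\ln\ell$, and

$$\bar F(t_1,s)=b\,e^{\Gamma(s)-\Gamma(t_1)-\beta s}\,Pe^{r(s)(\bar P-\mathrm{Id})}k .$$

Here $\Gamma(t_1)$ is negligible, and (A3) gives $\|Pe^{r(\bar P-\mathrm{Id})}k-k\|_*\le(1+r)\omega$.

When $r(s)<0$, we have $s\ge t_1-t_0-C$. Then $\|\bar F(t_1,s)\|_*\le Cb\ell^{-3}$ by (2.4), and these times contribute at most $C\ell^{-3}$ to $\zeta_j$.

Therefore $y_j^\circ-bX_j$ is linear in the signs, with coefficient vector of norm at most $Cb\,\omega\ln\ell$.

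*Step 3: saturation.* Fix $i$. The vector with all entries equal to $\psi(be^{\beta(t-t_1)}X_i)$ solves the differential equation in (3.2). Since $0\le g\Phi'\le G$, comparison of the two solutions gives

$$|y_i(t_*+u)-\psi(e^{\beta u}X_i)|\le\frac{e^{\beta u}}b\sum_j\Pi_{ij}\Big(|y^\circ_j-bX_j|+b|X_j-X_i|+Cb^2X_i^2\Big),$$

where $\Pi=e^{G(t_*+u-t_1)(P-\mathrm{Id})}$ is a stochastic matrix.

W.h.p. $\max_i|X_i|\le\ell$, so the last term contributes $O(\ell^{-7})$. The triangle inequality along the steps of the random walk gives $\sum_j\Pi_{ij}\|k_j-k_i\|\le C\omega\ln\ell$. Given a matrix $P$ satisfying the bound in (A3), the other two terms therefore contribute a variable of sub-Gaussian norm at most $C\omega\ln\ell$. Together with Step 1, this proves the theorem. ∎

Put

$$\rho_{ij}=\frac{\langle k_i,k_j\rangle}{\|k_i\|\,\|k_j\|},\qquad c_{\max}=\frac{m^2}{m^2+\sigma_1^2/2}.$$

**Corollary 3.2 (arcsine law).** *Assume (A1)–(A3), and that the largest column sum of $\bar P$ is $o(M)$. Let $\hat X$ be centered Gaussian with covariance $\sigma_\zeta^2\langle k_i,k_j\rangle$. For fixed $u$, uniformly in $i,j$,*

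$$\mathrm{Cov}\big(V_i(t_*+u),V_j(t_*+u)\big)=\mathbb E\big[\psi(e^{\beta u}\hat X_i)\psi(e^{\beta u}\hat X_j)\big]+\frac{\sigma_1^2}2\mathbf 1_{i=j}+o(1).$$

*For pairs $i\ne j$ with $\|k_i\|$ and $\|k_j\|$ bounded away from zero,*

$$\lim_{u\to\infty}\limsup_{N\to\infty}\Big|\mathrm{Corr}\big(V_i(t_*+u),V_j(t_*+u)\big)-c_{\max}\frac2\pi\arcsin\rho_{ij}\Big|=0.\tag{3.3}$$

*Proof.* The matrices $k$ and $\bar P$ commute, so $\|k_i-k_i\bar P\|\le\omega$. By Cauchy–Schwarz,

$$(k_i\bar P)_j\le\|k_i\|\Big(M^{-1}\sum_l\bar P_{lj}\Big)^{1/2}\to0 .$$

Hence $\max_{i,j}k_{ij}\to0$. We may delete $\zeta_i$ and $\zeta_j$ from $X_i$ and $X_j$ at a cost $o(1)$, which makes these sums independent of $(Z_i,Z_j)$.

The first formula now follows from Lindeberg's theorem, Theorem 3.1 and the boundedness of $Y$. For (3.3), use $\psi(\pm\infty)=\pm m$ and the Gaussian identity $\mathbb E[\operatorname{sgn}\hat X_i\operatorname{sgn}\hat X_j]=\frac2\pi\arcsin\rho_{ij}$. ∎

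## 4 The problem of long times

Theorem 3.1 only concerns times close to $t_*$. We now show that a group of neurons which receives almost all its input from itself keeps its state much longer. By (A1), $e^{\sqrt M}$ exceeds every power of $N$.

**Lemma 4.1.** *Assume (A1) and (A2). For each $a\in(0,m)$ there is $\alpha>0$ such that w.h.p. the following holds. Let $\Lambda$ be any set with $\sum_{j\notin\Lambda}P_{ij}\le\alpha$ for all $i\in\Lambda$. If $|Y_i-m|<a$ on $\Lambda$ at some time in $[t_0,e^{\sqrt M}]$, this remains true until $e^{\sqrt M}$. The same holds with $-m$ in place of $m$.*

*Proof.* Choose $\alpha$ such that $|g\Phi(y)-y|\ge4g\alpha$ at the four points $y=\pm m\pm a$. W.h.p., at these points,

$$\Big|\sum_jP_{ij}S(Z_j(t)+y)-\Phi(y)\Big|\le\alpha\qquad\text{for all $i$ and }t\in[t_0,e^{\sqrt M}].$$

To see this, use a grid of mesh $1/M$. A deviation of $\alpha/2$ at a grid point has probability at most $Ce^{-cM}$, and so does an oscillation of $Z_j$ by $\alpha/2$ on a cell. There are only $e^{o(M)}$ such events.

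Suppose that the first exit occurs with $Y_i=m-a$. By monotonicity of $S$, at that time

$$\dot Y_i\ge g\Phi(m-a)-(m-a)-3g\alpha>0,$$

which is impossible. The other three boundaries are treated in the same way. ∎

## 5 Fractal connectivity matrix

There are $N=2^\eta$ neurons, grouped into modules of size $2^\mu$. Two blocks of level $\kappa-1$ form a block of level $\kappa$, of size $2^{\mu+\kappa}$, up to the level $n=\eta-\mu$. The *level* of a pair $i\ne j$ is that of the smallest block containing it.

For a pair of level $\kappa$, the directed connection $T_{ij}\in\{0,1\}$ is present with probability $E^{-\kappa}$. We draw the connections independently, whereas [3] fixes their number between two blocks. Put $T_{ii}=0$, $M_i=\sum_jT_{ij}$ and $P_{ij}=T_{ij}/M_i$. We assume

$$E\ge1\text{ is fixed},\qquad\eta\to\infty,\qquad\mu\ge(\ln\eta)^3,\qquad\mu/\eta\to\theta\in[0,1).\tag{5.1}$$

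Then (A1) holds with $M=2^\mu-1$.

**Theorem 5.1.** *Assume (A2) and (5.1). Let $u_N\to\infty$ and $\mathcal T_N=[t_*+u_N,e^{\sqrt M}]$. For each neuron $i$,*

$$\sup_{t\in\mathcal T_N}|V_i(t)-Z_i(t)-m\operatorname{sgn}X_i|\to0\quad\text{in probability}.\tag{5.2}$$

*Uniformly in $t\in\mathcal T_N$ and $i\neq j$,*

$$\mathrm{Corr}(V_i(t),V_j(t))=c_{\max}\frac2\pi\arcsin\rho_{ij}+o(1).\tag{5.3}$$

*For a pair of level $\kappa$, the overlap behaves as follows.*

1. *If $E<2$, then $\rho_{ij}\to1$ uniformly over all pairs.*
2. *If $E=2$ and $\kappa=n-d$ with $d\ge0$ fixed, then*
$$\rho_{ij}\to\rho_d=1-\frac{2q^2}{1-q}(2q)^d,\qquad q=2^{-\frac{G}{(G-1)(1-\theta)}}<\frac12.\tag{5.4}$$
3. *If $E>2$, put $\kappa_*=\lfloor\ln\mu/\ln(E/2)\rfloor$. Then $\rho_{ij}\to1$ if $\kappa-\kappa_*\to-\infty$, and $\rho_{ij}\to0$ if $\kappa-\kappa_*\to+\infty$.*

*Moreover $t_*\sim\eta\ln2/(2\beta)$ for $E\le2$, and $t_*\sim\mu\ln2/(2\beta)$ for $E>2$.*

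At $E=2$ we have $0<\rho_d<1$ for every $d$. As $d\to\infty$, the gap between $c_{\max}$ and the limiting correlation is of order $(2q)^{d/2}$. This is a power of the hierarchical distance $2^{-d}$, with exponent $1/(2(G-1))$ when $\theta=0$.

*Proof. Step 1: the spectrum.* Let $\bar M=\mathbb EM_i$. The entry $\bar P_{ij}$ depends only on the level $\kappa$. By Chernoff's inequality,

$$\bar P_{ij}=E^{-\kappa}\,\mathbb E\frac1{1+M_i-T_{ij}}=(1+o(1))\frac{E^{-\kappa}}{\bar M},$$

uniformly in $\kappa$. The total weight of a level $\kappa\ge1$ in a row of $\bar P$ is thus $w_\kappa=(1+o(1))2^{\mu-1}(2/E)^\kappa/\bar M$.

The symmetric matrix $\bar P$ has three kinds of eigenvectors:

- the constants, with eigenvalue $1$;
- the vectors equal to $\pm1$ on the two halves of a block of level $\kappa\ge1$ and zero elsewhere, with eigenvalue $1-a_\kappa$, where $a_\kappa=2w_\kappa+\sum_{l>\kappa}w_l$;
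- the vectors with zero sum on every module, with a negative eigenvalue.

Put

$$x_\kappa(t)=2^{-\mu-\kappa}e^{-2Gta_\kappa},\qquad\Sigma(t)=N^{-1}+\sum_{\kappa=1}^nx_\kappa(t).$$

Then $\|K_i(t)\|^2$ does not depend on $i$, and lies between $e^{2\beta t}\Sigma(t)$ and $e^{2\beta t}\Sigma(t)+e^{-2t}$. In particular,

$$e^{2\beta t_0}\Sigma(t_0)=(1+o(1))\,\ell^{-24}.\tag{5.5}$$

Let $v_\kappa=x_\kappa(t_0)/\Sigma(t_0)$ and $v_0=0$. Up to a negligible term, a pair of level $\kappa$ satisfies

$$1-\rho_{ij}=2v_\kappa+\sum_{l<\kappa}v_l.\tag{5.6}$$

*Step 2: the three regimes.* For $E<2$ we have, uniformly in $d$,

$$a_{n-d}=(1+o(1))\big(1-(E-1)(E/2)^d\big).$$

This is bounded below by a positive constant, and exceeds $\beta/G$ for $d\ge d_0$, with $d_0$ fixed. Therefore

$$e^{2\beta t}x_\kappa(t)\le2^{-\mu}+Ce^{(2\beta-c)t}/N.\tag{5.7}$$

For $E=2$ we have $a_{n-d}=(1+o(1))\frac{d+2}{n+2}\ge\frac\beta G\frac dn$. Therefore

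$$e^{2\beta t}x_{n-d}(t)\le\big(e^{2\beta t}/N\big)^{1-d/n}\big(2^{-\mu}\big)^{d/n}.$$

In both cases,

$$e^{2\beta t}/N\le e^{2\beta t}\Sigma(t)\le Cn\big(e^{2\beta t}/N+2^{-\mu}\big).$$

Since $2^{-\mu}$ is negligible, (5.5) gives $t_0=\ell/(2\beta)+O(\ln\ell)$.

For $E<2$, (5.7) now shows that all the $v_\kappa$ are negligible. This proves statement 1.

For $E=2$, we obtain $Nx_{n-d}(t_0)=2^dq^{(d+2)(1+o(1))}$, uniformly in $d$. Since $2q<1$, these terms are dominated by a convergent geometric series. Thus

$$N\Sigma(t_0)\to1+\frac{q^2}{1-2q}=\frac{(1-q)^2}{1-2q}.$$

By (5.6),

$$1-\rho_{ij}\to\frac{1-2q}{(1-q)^2}\,q^2(2q)^d\Big(1+\frac1{1-2q}\Big),$$

which is (5.4).

For $E>2$, both $w_\kappa$ and $a_\kappa$ are of order $(2/E)^\kappa$, so $a_{\kappa_*}$ is of order $1/\mu$. For $t\le C\mu$,

$$c\,2^{-\mu-\kappa_*}\le x_{\kappa_*}(t)\le\Sigma(t)\le2^{-\mu}.$$

The first inequality gives $t_0\le(\mu+\kappa_*)\ln2/(2\beta)$. The last one, with (5.5), then gives $t_0\sim\mu\ln2/(2\beta)$. Consequently, for integers $l$ of either sign,

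$$v_{\kappa_*+l}\le C\,2^{-l}\exp\big(-c(2/E)^l\big),\qquad\frac1{N\Sigma(t_0)}\le C\,2^{\kappa_*-n}.\tag{5.8}$$

Together with (5.6), this proves statement 3.

*Step 3: verification of (A3).* For $E\le2$ put $\kappa_*=n$. Let $\Delta_\kappa$ be the largest value of $\|k_i-k_j\|$ within a block of level $\kappa$. By (5.6), $\Delta_\kappa^2\le C\sum_{l\le\kappa}v_l$ up to a negligible term. By Step 2, there is $r_0<1$ such that

$$\Delta_{\kappa_*-l}\le Cr_0^{\,l}+\text{negligible},\qquad l\ge0.\tag{5.9}$$

Also $\Delta_0$ is negligible, and so is $\Delta_n$ when $E<2$.

It follows that $\sum_\kappa w_\kappa\Delta_\kappa\le\omega$ with $\omega=C/\ell$ for $E\le2$. For $E>2$ the same bound holds with $\omega=C/\mu$, by (5.8) and $w_{\kappa_*+l}\le C(2/E)^l/\mu$.

Since $\bar M\omega/\ell\to\infty$, Chernoff's inequality shows that w.h.p., for all $i$,

$$M_i\ge\bar M/2,\qquad\sum_jT_{ij}\|k_j-k_i\|\le3\bar M\omega .$$

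After enlarging the constant in $\omega$, (A3) holds. The columns of $\bar P$ sum to one, so the proof of Corollary 3.2 shows that $X_i$ converges in law to $\mathcal N(0,\sigma_\zeta^2)$.

*Step 4: freezing.* Fix $i$ and a large integer $h$. For $E\ge2$, let $\Lambda$ be the block of level $\kappa_*-h$ containing $i$. For $E<2$, let $\Lambda$ be the whole network. We need three properties of $\Lambda$.

First, the mean weight that a neuron of $\Lambda$ receives from outside tends to zero. By Chernoff's inequality, $\Lambda$ satisfies the condition on $P$ in Lemma 4.1 w.h.p.

Second, (5.1) gives $\omega\ln\ell\sqrt{\ln|\Lambda|}\to0$, because $\ln|\Lambda|\le C\mu$ when $E>2$. Apply Theorem 3.1 with $x=\sqrt{2\ln|\Lambda|}$ and take a union bound. For fixed $u$,

$$\max_{j\in\Lambda}|Y_j(t_*+u)-\psi(e^{\beta u}X_j)|\to0\quad\text{in probability}.$$

Third, $X$ is nearly constant on $\Lambda$. Choose a representative in each sub-block, and join each $j$ to $i$ through the representatives of the successive blocks containing $j$. At most $2^{l+1}$ links are used at level $\kappa_*-h-l\ge1$. The maximal inequality for sub-Gaussian variables and (5.9) give

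$$\mathbb E\max_{j\in\Lambda}|X_j-X_i|\le C\sum_{l=0}^{\kappa_*-h-1}\sqrt{l+1}\,\Delta_{\kappa_*-h-l}+C\sqrt\ell\,\Delta_0\le Cr_0^{\,h}+o(1).$$

For $E<2$, the bound is simply $C\sqrt\ell\,\Delta_n=o(1)$.

Now fix $a\in(0,m)$. Choose $z>0$ so that $|X_i|\ge2z$ with probability close to one. Choose $h$ so that $\max_{\Lambda}|X_j-X_i|\le z$ with probability close to one. Finally choose $u$ so that $\psi(e^{\beta u}z)>m-a/2$.

With probability arbitrarily close to one, all the $Y_j(t_*+u)$, $j\in\Lambda$, are then within $a$ of $m\operatorname{sgn}X_i$. Lemma 4.1 gives (5.2). The convergence is uniform in $i$, by the symmetry of the model.

As in Corollary 3.2, any fixed number of distinct neurons is therefore asymptotically distributed as

$$\big(m\operatorname{sgn}\hat X_i+Z_{\infty,i}\big)_i,\tag{5.10}$$

where the $Z_{\infty,i}$ are independent copies of $Z_\infty$, independent of $\hat X$. Since $Y$ is bounded, second moments converge as well, and (5.3) follows. ∎

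The variables $X$ and $Z$ do not depend on $T$. Hence (5.3) also holds, in probability, for the correlations computed with the topology held fixed.

## 6 Complexity of the network

Draw $s$ neurons uniformly and independently, and record $\operatorname{sgn}V_i(t)$ at a time $t\in\mathcal T_N$. Let $H_j$ be the joint entropy of the records of $j$ given neurons, averaged over the draw. The neural complexity [2] of the sample is

$$\mathcal C_s=\sum_{j=1}^s\Big(H_j-\frac jsH_s\Big).$$

**Theorem 6.1.** *Assume (A2) and (5.1), with $g,\sigma_1,\sigma_2,\theta$ fixed. For each $s$, $\mathcal C_s$ has a limit $\mathcal C_s(E)$ as $N\to\infty$. It vanishes for $E>2$ and is constant on $1\le E<2$. Moreover,*

$$\lim_{s\to\infty}\frac{\mathcal C_s(E)}s=\frac{\ln2}2\quad(E<2),\qquad\liminf_{s\to\infty}\frac{\mathcal C_s(2)}s>\frac{\ln2}2 .$$

*Thus, for every sufficiently large $s$, the unique maximizer of $\mathcal C_s(E)$ is $E=2$.*

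*Proof.* The addresses of the sampled neurons, read from the top level, converge to independent uniform points $z_1,z_2,\dots$ of $\{0,1\}^{\mathbb N}$. The limit exists by (5.10), Theorem 5.1 and bounded convergence. For $E>2$ the records become independent, so the limit is zero.

For $E\le2$, let $\hat X$ be the limiting Gaussian field on $\{0,1\}^{\mathbb N}$. It is constant in space for $E<2$. For $E=2$, it has correlation $\rho_d$ at two points that share exactly $d$ initial digits, and it has a continuous version by the chaining argument of Section 5.

Let $\Xi=\operatorname{sgn}\hat X$, defined up to null sets. The records are the signs $\Xi(z_j)$, reversed independently with probability $\mathbb P(Z_\infty>m)<1/2$.

Let $I_j$ be the mutual information between $\Xi$ and the first $j$ addresses and records. Then $H_j-I_j$ is proportional to $j$, so

$$\mathcal C_s(E)=\sum_{j=1}^s\Big(I_j-\frac jsI_s\Big).\tag{6.1}$$

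The sequence $I_j$ is concave, by exchangeability and submodularity of entropy.

By the law of large numbers, the infinite sample determines the average of $\Xi$ on every block, and hence determines $\Xi$. Therefore $I_j$ increases to the entropy $H(\Xi)\in[0,\infty]$.

Almost surely, $\Xi$ is constant near almost every point. So $\Xi(z_j)$ can be predicted from $z_j$ and the earlier observations with error probability tending to zero. Fano's inequality gives $I_j-I_{j-1}\to0$, and therefore $I_s/s\to0$.

The summand in (6.1) is concave in $j$ and vanishes at $j=0$ and $j=s$. The sum is thus at least $s/2$ times any of its terms. Letting $s\to\infty$ and then $j\to\infty$, we get

$$\liminf_{s\to\infty}\mathcal C_s(E)/s\ge H(\Xi)/2 .$$

For $E<2$ we have $I_j\to\ln2$, and (6.1) gives the stated limit.

For $E=2$, the law of $\Xi$ is symmetric and $\Xi\ne-\Xi$. Hence $H(\Xi)\ge\ln2$, with equality only if $\Xi$ takes just two opposite values. In that case $|\mathbb E\,\Xi(z)\Xi(z')|=1$ for almost all pairs, which contradicts $0<\rho_d<1$. ∎

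## 7 Conclusion

We have obtained a non-perturbative relation between structural and functional connectivity for networks that escape from an unstable symmetric state. Under (A1)–(A3), and without dominant hubs, the graph enters the limiting covariance only through the heat kernel of its mean matrix. Neither the coupling nor the noise has to be small.

On the fractal network with growing modules, a typical pair of neurons is maximally correlated for $E<2$ and uncorrelated for $E>2$. Only at $E=2$ does its correlation reflect the nested structure. Theorem 6.1 is a rigorous counterpart of Sporns' observation, although it concerns sampled binary states of the nonlinear network rather than the quantity he computed.

The proofs use excitatory weights, a balanced input and independent noise. They do not cover modules of fixed size, and they describe long-lived states rather than the stationary law. The next step is to allow inhibition, where the positivity used in Section 2.3 is lost.
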